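# Which Input Bases Stabilize Every Stable Plant? A Converse to the Shift Argument for Linear-Quadratic MPC and Infinite-Sample MPPI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Control (MPC) and Model Predictive Path Integral control (MPPI) often restrict the planned input to a few basis functions, and this restriction can destroy stability. The classical safeguard is to keep the shifted plan among the candidates. This paper proves a converse for unconstrained linear-quadratic problems, with MPPI taken in the infinite-sample limit. Consider a finite-dimensional space of summable plans that can act at the first step and is confined to neither one input direction nor one time profile. If the space is shift invariant, the infinite-horizon controller stabilizes every stable plant. Otherwise, the closed-loop spectral radius is unbounded over stable plants of order at most four times the dimension of the space. None of the three conditions on the space can be dropped. A corresponding dichotomy holds for multi-input spline bases on a finite window with arbitrary linear warm starts. For Laguerre bases with a pole in $(0,1)$ and any number of inputs, a selection stabilizes every stable plant at infinite horizon if and only if it consists of the leading functions in each channel.

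## I. INTRODUCTION

MPPI [2] computes an input plan as a weighted average of sampled plans. To keep the search dimension small, many implementations sample spline knots [3], [4] or other basis coefficients. Move blocking [5] and Laguerre expansions [6] play the same role in MPC.

Tahori et al. [1] recently proposed Laguerre-MPPI, in which an arbitrary subset of the Laguerre functions is selected for each input. They showed that, for linear-quadratic problems, its infinite-sample limit is a linear feedback. They also found that three of ten selections destabilize a simple oscillator. Their stability test must be run for each plant and each selection, and they left open how to select a basis with a stability guarantee.

This raises a question about all input parameterizations: which bases are safe before the plant is known? One sufficient condition is classical. If the unused tail of the current plan is a candidate at the next step, the infinite-horizon cost decreases along the closed loop [7], [8]. Splines, move blocking, and Laguerre selections with gaps violate this condition. The failure of one Lyapunov argument does not imply instability, however, and one might expect a nearly shift-invariant basis to remain safe.

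This paper shows that the classical condition is also necessary, apart from three degenerate classes of bases. Moreover, outside these classes, an arbitrarily small violation permits arbitrarily fast divergence on a stable plant. All results concern unconstrained linear-quadratic problems with exact minimization, which for MPPI means infinitely many samples.

We make three contributions.

1. We prove that a nondegenerate space of summable plans is either shift invariant, and then stabilizes every stable plant at infinite horizon, or has an unbounded worst-case spectral radius. We show that each nondegeneracy condition is needed (Sections III and IV).
2. We extend the dichotomy to linear warm starts on a finite window, under a rank, coprimeness, and degree condition. For multi-input spline bases, the guarantee then requires storing the plan at full resolution (Section III).
3. We classify all Laguerre selections with a pole in $(0,1)$, including the single-input case. We also show that the first $d$ functions stabilize every stabilizable and detectable plant with at most $d$ eigenvalues on or outside the unit circle, once the horizon is long enough (Section V).

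*Notation:* The space $\ell^1_m$ consists of the absolutely summable sequences $u:\{0,1,\dots\}\to\mathbb R^m$. We write $\hat u(\zeta):=\sum_t u(t)\zeta^t$ and $\hat{\mathcal V}:=\{\hat v: v\in\mathcal V\}$. The shift is $(Su)(t):=u(t+1)$, so that $\zeta\,\widehat{Su}=\hat u-u(0)$. The conjugate transpose of $c$ is $c^*$. For vectors $y$ and $g$, the list of minors $y_ig_j-y_jg_i$ is $y\wedge g$. A matrix is Schur if its spectral radius is less than one.

## II. PRELIMINARIES: PARAMETERIZED RECEDING HORIZON CONTROL

### A. Control Scheme

Consider the plant $x(t+1)=Ax(t)+Bu(t)$ and the predicted cost

$$J_T(x,u):=\sum_{t=0}^{T-1}\bigl(x(t)^\top Qx(t)+u(t)^\top Ru(t)\bigr)+x(T)^\top\Pi x(T),\qquad x(0)=x,$$

where $Q,R,\Pi\succeq0$. For $T=\infty$, the terminal term is omitted.

A *scheme* consists of finite-dimensional spaces $\{0\}\ne\mathcal V\subset\mathcal U\subset\ell^1_m$ and a linear map $Z:\mathcal U\to\mathcal U$. Here $\mathcal V$ is the search space, $\mathcal U$ is the space of stored plans, and $Z$ is the warm start. We retain only plans that can occur, that is, $\mathcal U=\sum_{j\ge0}Z^j\mathcal V$. The closed loop is

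$$u_k=\mathop{\rm argmin}_{u\in Zu_{k-1}+\mathcal V}\ \bigl[J_T(x_k,u)+b(u,u_{k-1})\bigr],\qquad x_{k+1}=Ax_k+Bu_k(0),\tag{1}$$

where $b$ is a positive semidefinite quadratic form on $\mathcal U\times\mathcal U$. When the minimizer is unique, (1) is a linear system with state $(x_k,u_{k-1})$. A scheme with $\mathcal U=\mathcal V$ and $Z=0$ is called a *fixed basis*.

We let $D:=\dim\mathcal V$, choose a basis $f_1,\dots,f_D$ of $\mathcal V$, and set

$$F(\zeta):=[\hat f_1(\zeta)\ \cdots\ \hat f_D(\zeta)].$$

For quadratic costs, the target distribution of MPPI is Gaussian, and its mean solves a problem of the form (1). Infinite-sample Laguerre-MPPI is a fixed basis with $R=0$ and $b=\frac\lambda2\varpi^\top\Sigma^{-1}\varpi$, where $\varpi$ is the coefficient vector, $\lambda$ is the temperature, and $\Sigma$ is the sampling covariance [1, Theorem 4]. For the covariance that is consistent with conventional MPPI, one may equivalently take $b=0$ and $R\succ0$ [1, Remark 3]. A Gaussian prior centered at a linear function of the previous plan gives a form $b$ that depends on $u_{k-1}$.

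### B. Universal Stabilization and Oscillator Banks

**Definition 1.** A scheme is *universally stabilizing* if (1), with $T=\infty$ and $b=0$, is Schur for every Schur matrix $A$ of any order and all $B$, $Q\succeq0$, and $R\succ0$.

Stable plants and the infinite horizon remove the two familiar causes of failure, namely too little control authority and too short a horizon. Definition 1 therefore isolates the effect of the parameterization. If all plans vanish for $t\ge L$, then $J_\infty$ equals $J_L$ with the Lyapunov terminal weight $\Pi=A^\top\Pi A+Q$.

An *oscillator bank* consists of distinct points $\zeta_1,\dots,\zeta_q$ on the open upper unit half circle and nonzero vectors $c_1,\dots,c_q\in\mathbb C^m$. For $r\in(0,1]$, it defines the plant

$$\xi_j(t+1)=\bar\zeta_j\bigl(r\,\xi_j(t)+c_j^*u(t)\bigr),\qquad j=1,\dots,q.\tag{2}$$

We identify $\xi\in\mathbb C^q$ with $x\in\mathbb R^{2q}$ and take $Q=I$. This real plant is controllable, and it is stable for $r<1$.

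**Definition 2.** A bank *defeats a scheme at rate* $\mu\ge1$ if, for every $C>0$, there are $r_0<1$ and $T_0<\infty$ with the following property. The minimizer in (1) is unique and the closed-loop spectral radius exceeds $\mu$ whenever

$$r\in[r_0,1],\qquad T\in[T_0,\infty],\qquad (r,T)\ne(1,\infty),\qquad \|R\|,\|\Pi\|,\|b\|\le C.$$

A scheme is *explosive* if, for every $\mu\ge1$, some bank defeats it at rate $\mu$.

A defeated scheme is not universally stabilizing, as the choice $r<1$, $T=\infty$, $R=I$, $b=0$ shows. Definition 2 demands more, since the bank is chosen before the tuning. For every fixed temperature, covariance, and terminal weight, the same undamped plant is destabilized at all sufficiently long horizons.

## III. STABILITY DICHOTOMY

### A. Main Theorem

We call a scheme *shift consistent* if

$$Su-Zu\in\mathcal V\quad\text{for all }u\in\mathcal U.\tag{3}$$

This says that the tail of the previous plan is always a candidate in (1). For a fixed basis, (3) is the shift invariance $S\mathcal V\subset\mathcal V$.

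The converse is proved under either of two assumptions.

**Assumption 1 (Nondegenerate fixed basis).** The scheme is a fixed basis with the following properties.

- a) Some $v\in\mathcal V$ has $v(0)\ne0$.
- b) There is no scalar sequence $\varphi$ with $\mathcal V\subset\{\varphi e:e\in\mathbb R^m\}$.
- c) There is no line through the origin of $\mathbb R^m$ that contains all values of all plans in $\mathcal V$.

**Assumption 2 (Finite window, arbitrary warm start).** There is $L$ such that all plans in $\mathcal U$ vanish for $t\ge L$. The polynomial matrix $F$ has rank at least two at some point, its entries have no common complex zero, and one entry has degree $L-1$.

**Theorem 1.** *For any scheme, the following statements hold.*

1. *If the scheme is shift consistent, it is universally stabilizing.*
2. *If the scheme is not shift consistent and satisfies Assumption 1 or 2, it is explosive. The defeating plants can be taken of order at most $4D$.*

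The proof is given in Section IV. Statement 1) is the classical shift argument, and statement 2) is the new result. Under either assumption, the supremum of the spectral radius over the problems of Definition 1 is thus at most one or infinite. No intermediate value occurs.

### B. Consequences for Common Bases

**Corollary 1.** *Let $m\ge2$ and $\mathcal V=\mathcal V_1^m$, where $\mathcal V_1\subset\ell^1_1$ has dimension $d\ge2$ and contains a sequence that is nonzero at $t=0$.*

1. *The fixed basis $\mathcal V$ is universally stabilizing if and only if*
$$\hat{\mathcal V}_1=\{p/\chi:\ p\in\mathbb R[\zeta],\ \deg p<d\}$$
*for a real polynomial $\chi$ of degree at most $d$ without zeros in the closed unit disc. Otherwise it is explosive.*
2. *If the sequences in $\mathcal V_1$ have finite support, the fixed basis is explosive unless $\mathcal V_1$ is spanned by the first $d$ unit pulses.*
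3. *Suppose that all plans in $\mathcal U$ vanish for $t\ge L$ and that $\mathcal V_1$ contains the affine functions on $\{0,\dots,L-1\}$. Then the scheme is explosive unless $\dim\mathcal U=mL$ and (3) holds.*

*Proof:* See Appendix A. ∎

The spaces in 1) are those spanned by leading Laguerre, Kautz, and generalized orthonormal functions. Statement 2) covers spline, Bézier, blocking, and Fourier bases that fill a window of more than $d$ steps and vanish afterward. Statement 3) shows that projecting or resampling the shifted plan onto any proper subspace of the window cannot restore the guarantee. Splines can be used safely for the *corrections* to a plan that is stored at every step and shifted exactly.

### C. Sharpness of the Assumptions

If Assumption 1 a) fails, the applied input is always zero, so the fixed basis is universally stabilizing. The next result shows that b) and c) are needed as well.

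**Proposition 1.** *For each $d\ge1$ there is $\varepsilon>0$ with the following property. Let the real sequences $\varphi_0,\dots,\varphi_{d-1}$ satisfy $\sum_t2^t|\varphi_j(t)-\delta_{jt}|<\varepsilon$, where $\delta_{jt}$ is the Kronecker delta. Then their span is universally stabilizing for $m=1$. If $d=1$, then $\{\varphi_0e:e\in\mathbb R^m\}$ is universally stabilizing for every $m$.*

*Proof:* See Appendix B. ∎

For example, take the first $d\ge2$ unit pulses and add a small entry at time $d$ to the last one. This basis is safe for all stable single-input plants. Used in two channels, it is explosive by Corollary 1.

### D. Related Works

The first group of studies gives sufficient conditions. Rawlings and Muske [7] proved stability for finitely many free inputs under an infinite-horizon cost. Laguerre and more general orthonormal parameterizations were developed in [6], [9]. The closest work is that of Muehlebach and D'Andrea [8], who described the shift-invariant bases and proved stability for them, also under constraints. Moving block boundaries [5] and offsets by the shifted plan [10]–[12] recover the shift argument for other bases. The idea behind our positive statements is due to these works. We are not aware of an earlier converse.

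The second group studies the stability of MPPI for a given plant. Finite-sample guarantees appear in [13], [14]. Ito et al. [15] showed that too small a covariance fails to stabilize an exponentially unstable plant, and they used a shift-invariant subspace in their remedy. Yan [16] designed stabilizing warm starts from the plant model. The instability in Theorem 1 has a different source, since it occurs for stable plants and depends only on the scheme.

## IV. PROOF OF THE DICHOTOMY

Section IV-A reduces the control of an oscillator bank to a least-squares problem. Section IV-B places an unstable eigenvalue unless the search space contains a plan parallel to a certain test plan at every frequency. Section IV-C shows that having such parallel plans for all test plans forces (3).

### A. Long-Horizon Limit

For a bank, define the real-linear map $Eu:=(c_j^*\hat u(\zeta_j))_{j=1}^q$. We call the bank *regular* if $E$ is injective on $\mathcal V$. The *limit loop* of a regular bank is (1) for the plant (2) with $r=1$, with the objective replaced by $|\xi+Eu|^2$.

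**Lemma 1.** *If the limit loop of a regular bank has spectral radius greater than $\mu$, then the bank defeats the scheme at rate $\mu$.*

*Proof:* Solving (2) gives

$$\zeta_j^t\xi_j(t)=r^t(\xi(0)+Eu)_j+\sum_{s\ge0}e_s(t)\,\zeta_j^s c_j^*u(s),\qquad e_s(t):=r^{t-1-s}\mathbf 1_{t>s}-r^t.$$

Let $\tau:=\sum_{t<T}r^{2t}$, which tends to infinity as $(r,T)\to(1,\infty)$. On $\{0,\dots,T-1\}$, we have

$$\|e_s\|_2\le\min\bigl\{2\sqrt\tau,\ \sqrt{s+1}+(1-r^{s+1})\sqrt\tau\bigr\}.$$

Since $u$ is summable, dominated convergence gives $\sum_s\|e_s\|_2|u(s)|=o(\sqrt\tau)$. Hence

$$\frac1\tau\sum_{t<T}|\xi(t)|^2\to|\xi(0)+Eu|^2.$$

For fixed arguments, the input cost and $b$ remain bounded. So does the terminal cost, because $|\xi_j(T)|\le|\xi_j(0)|+|c_j|\,\|u\|_1$.

Thus $(J_T+b)/\tau$ converges to $|\xi+Eu|^2$ as a quadratic form on a finite-dimensional space, uniformly over bounded $R$, $\Pi$, and $b$. The limit is positive definite along $\mathcal V$. Therefore the minimizer is eventually unique, and the closed-loop matrix converges to that of the limit loop. Continuity of the spectral radius completes the proof. ∎

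### B. Placement of an Unstable Eigenvalue

We use Steinitz's theorem in the following form [17]: a set whose nonnegative combinations fill $\mathbb R^D$ contains a subset of at most $2D$ elements with the same property. Such sets are called positively spanning.

**Lemma 2.** *Let $v\in\mathcal V$, and let $z$ be real with $0<|z|<1$ and $I-zZ$ invertible. Set*

$$u:=(I-zZ)^{-1}v,\qquad y:=(I-zS)u.$$

*Suppose that $\hat y\wedge\hat g\not\equiv0$ for every nonzero $g\in\mathcal V$. Then there is a regular bank with $q\le2D$ whose limit loop has the eigenvalue $1/z$.*

*Proof:* *Step 1: Construction of the bank.* On the unit circle, let

$$h(\zeta):=\hat u(\zeta)+\frac{z}{\zeta-z}\,u(0)=\frac{\zeta}{\zeta-z}\,\hat y(\zeta).\tag{4}$$

For $\zeta$ on the open upper half circle and $c\in\mathbb C^m\setminus\{0\}$, define a linear functional on $\mathcal V$ by

$$\Lambda_{\zeta,c}(g):=\operatorname{Re}\bigl[c^*h(\zeta)\,\overline{c^*\hat g(\zeta)}\bigr].$$

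Fix $g\ne0$. Some entry of $\hat y\wedge\hat g$ is a nonzero power series with real summable coefficients. By the maximum principle, conjugate symmetry, and continuity, it is nonzero at some $\zeta$ on the open upper half circle. At that point, $h(\zeta)$ and $\hat g(\zeta)$ are linearly independent. Choosing $c$ with $c^*h(\zeta)=1$ and $c^*\hat g(\zeta)=-1$ gives $\Lambda_{\zeta,c}(g)<0$.

Hence the functionals lie in no closed half-space through the origin, and they positively span the dual of $\mathcal V$. Select $q\le2D$ of them, $\Lambda_j=\Lambda_{\zeta_j,c_j}$, that still do so. Positive spanning survives small perturbations, so we may take the $\zeta_j$ distinct.

Writing $-\sum_j\Lambda_j$ as a nonnegative combination of the $\Lambda_j$ gives $\sum_jw_j\Lambda_j=0$ with all $w_j>0$. After replacing $c_j$ by $\sqrt{w_j}\,c_j$, we have

$$\sum_{j=1}^q\Lambda_j(g)=0\quad\text{for all }g\in\mathcal V.\tag{5}$$

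The bank is regular, since $Eg=0$ implies $\Lambda_j(g)=0$ for all $j$, and hence $g=0$.

*Step 2: Eigenvector.* Take the plant state $\xi_j=c_j^*u(0)\,z/(\zeta_j-z)$ and the previous plan $zu$. The plan $u=Z(zu)+v$ is a candidate, and $(\xi+Eu)_j=c_j^*h(\zeta_j)$. Equation (5) is therefore the normal equation of the least-squares problem, and $u$ is its minimizer. The next plant state is

$$\bar\zeta_j\bigl(\xi_j+c_j^*u(0)\bigr)=\xi_j/z.$$

Thus the limit loop maps $(\xi,zu)$ to $z^{-1}(\xi,zu)$. This vector is nonzero because $y\ne0$. ∎

### C. Algebraic Rigidity

We now treat $z$ and the coefficients $\theta=(\theta_1,\dots,\theta_D)$ of $v$ as indeterminates. Generating functions are regarded as elements of the field $\mathbb K:=\mathbb R((\zeta))$ of formal Laurent series.

Let $Y(z)$ be the matrix whose $j$-th column is the generating function of $(I-zS)\operatorname{adj}(I-zZ)f_j$, where $\operatorname{adj}$ is the adjugate on $\mathcal U$. Set

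$$\mathbf y:=Y(z)\theta\in\mathbb K[z,\theta]^m.$$

Note that $Y(0)=F$. A polynomial in $\mathbb K[z,\theta]$ is called *real* if it lies in $\mathbb R[z,\theta]$, that is, if it does not depend on $\zeta$.

Let $\nu$ range over the valuations of $\mathbb K$ that vanish on $\mathbb R\setminus\{0\}$. For a polynomial over $\mathbb K$, or an array of such polynomials, $\nu$ denotes the smallest valuation of a coefficient. We need two standard facts.

- **(V1)** For a scalar polynomial $\delta$ and an array $p$, Gauss's lemma gives $\nu(\delta p)=\nu(\delta)+\nu(p)$ [18, Section 2.2].
- **(V2)** If $\nu(\delta)\ge0$ for all $\nu$, then $\delta$ is real. Indeed, the intersection of the valuation rings of $\mathbb K$ containing $\mathbb R$ is the integral closure of $\mathbb R$ in $\mathbb K$ [19, Corollary 5.22]. This closure is $\mathbb R$, since $-1$ is not a square in $\mathbb K$.

**Lemma 3.** *Under Assumption 1 or 2, the entries of $\mathbf y$ have a real greatest common divisor in $\mathbb K[z,\theta]$.*

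*Proof:* The entries are linear forms in $\theta$. Hence every common divisor is homogeneous in $\theta$ of degree zero or one.

*Under Assumption 1.* Here $Y(z)=F-zF_1$ and $\zeta F_1=F-F_0$, where the real matrix $F_0:=F(0)$ is nonzero by a). An irreducible common divisor $\pi$ has degree at most one in $z$. Up to a factor in $\mathbb K$, there are three possibilities.

- $\pi=z-\phi$ with $\phi\in\mathbb K$. Then $F=\phi F_1$, and so $(\phi-\zeta)F=\phi F_0$. Since $F_0\ne0$, we have $\phi\ne\zeta$. Thus $F$ is a scalar series times $F_0$, contrary to b).
- $\pi$ involves both $z$ and $\theta$. Then $\mathbf y=\pi p$ with $p\in\mathbb K^m$. All columns of $F$ and $F_1$, and hence of $F_0$, are multiples of $p$. Since $F_0\ne0$, we may rescale $p$ to be real. All plans then take values in $\mathbb Rp$, contrary to c).
- $\pi=\alpha^\top\theta$ with $\alpha\in\mathbb K^D$. All rows of $F$ and $F_1$, and hence of $F_0$, are multiples of $\alpha^\top$. Since $F_0\ne0$, we may rescale $\alpha$ to be real.

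Every irreducible common divisor is therefore real up to a unit, which proves the claim.

*Under Assumption 2.* Write $\mathbf y=\delta\mathbf y_0$ with $\delta$ a greatest common divisor. If $\delta$ involved $\theta$, then setting $z=0$ would give $F\theta=\delta(0,\theta)p$ with $p\in\mathbb K^m$, and $F$ would have rank one. Hence $\delta\in\mathbb K[z]$, and we may normalize $\delta(0)=1$. Then $\mathbf y_0|_{z=0}=F\theta$, so $\nu(\mathbf y_0)\le\nu(F)$.

Next, every $p\in\mathbb R[\zeta]$ of degree at most $L-1$ satisfies $\nu(p)\ge\nu(F)$. If $\nu(\zeta)\ge0$, then $\nu(p)\ge0$, while a Bézout identity for the entries of $F$ gives $\nu(F)\le0$. If $\nu(\zeta)<0$ and $p\ne0$, then

$$\nu(p)=\deg(p)\,\nu(\zeta)\ge(L-1)\nu(\zeta)=\nu(F).$$

All coefficients of $\mathbf y$ are such polynomials, so $\nu(\mathbf y)\ge\nu(F)$. By (V1), $\nu(\delta)=\nu(\mathbf y)-\nu(\mathbf y_0)\ge0$. By (V2), $\delta$ is real. ∎

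**Lemma 4.** *Suppose that Assumption 1 or 2 holds and that (3) fails. Then there is $v\in\mathcal V$ that satisfies the hypotheses of Lemma 2 for all but finitely many $z\in(-1,1)$.*

*Proof:* For real $(z,\theta)$, consider the real-linear map

$$\mathbb R^D\ni\gamma\mapsto Y(z)\theta\wedge F\gamma.$$

Its values lie in a finite-dimensional real space that does not depend on $(z,\theta)$. It is therefore represented by a matrix $\mathcal N(z,\theta)$ with real polynomial entries.

Suppose first that some $D\times D$ minor of $\mathcal N$ is a nonzero polynomial. Fix $\theta$ so that this minor is a nonzero polynomial in $z$, and let $v=\sum_j\theta_jf_j$. For all but finitely many $z$, the matrix $\mathcal N(z,\theta)$ is injective and $\det(I-zZ)\ne0$. Since $Y(z)\theta=\det(I-zZ)\,\hat y$, the claim follows.

Otherwise, there is a nonzero $\gamma\in\mathbb R[z,\theta]^D$ with $\mathcal N\gamma=0$. We show that this implies (3).

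The vector $\mathbf g:=F\gamma$ is nonzero, because the columns of $F$ are independent over $\mathbb R$. It satisfies $\mathbf y\wedge\mathbf g=0$. By Lemma 3, $\mathbf y=\delta\mathbf y_0$, where $\delta$ is real and the entries of $\mathbf y_0$ are coprime. Hence $\mathbf g=\psi\mathbf y_0$ for a nonzero rational function $\psi$. Its reduced denominator divides every entry of $\mathbf y_0$, so $\psi\in\mathbb K[z,\theta]$.

The coefficients of $\mathbf g$ are real combinations of entries of $F$. The entries of $F$ in turn occur among the coefficients of $\mathbf y$. Therefore

$$\nu(\mathbf g)\ge\nu(F)\ge\nu(\mathbf y)=\nu(\mathbf y_0)$$

for every $\nu$. By (V1) and (V2), $\psi$ is real.

The identity $\psi\mathbf y=F\,\delta\gamma$ now shows that $Y(z)\theta\in\hat{\mathcal V}$ at every real point with $\psi(z,\theta)\ne0$. By continuity, this holds at all real points. For $v\in\mathcal V$ and small $z$, we obtain

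$$(I-zS)(I-zZ)^{-1}v=v+\sum_{j\ge0}z^{j+1}(Z-S)Z^jv\in\mathcal V.$$

Thus $(Z-S)Z^j\mathcal V\subset\mathcal V$ for all $j$. Since $\mathcal U=\sum_jZ^j\mathcal V$, this is (3), a contradiction. ∎

### D. Proof of Theorem 1

*1)* By (3), the plan $Su_k$ is a candidate at time $k+1$. Splitting off the first stage cost and using the optimality of $u_{k+1}$ gives

$$J_\infty(x_k,u_k)\ge J_\infty(x_{k+1},Su_k)=J_\infty(x_{k+1},u_{k+1})+J_\infty(0,u_{k+1}-Su_k).$$

Since $R\succ0$, the form $J_\infty(0,\cdot)$ is positive definite. Hence $u_{k+1}-Su_k\to0$.

Condition (3) also gives $S\mathcal U\subset\mathcal U$. The restriction of $S$ to $\mathcal U$ is Schur, because $S^ku\to0$ for every summable $u$. Therefore $u_k\to0$, and $x_k\to0$ because $A$ is Schur.

*2)* Given $\mu\ge1$, use Lemma 4 to choose $v$ and $z$ with $0<|z|<1/\mu$. Lemma 2 gives a regular bank of order $2q\le4D$ whose limit loop has the eigenvalue $1/z$. By Lemma 1, this bank defeats the scheme at rate $\mu$. ∎

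## V. LAGUERRE BASIS SELECTION

### A. Classification

Fix a pole $a\in(0,1)$. The Laguerre functions are given by

$$\hat l_j(\zeta)=\frac{\sqrt{1-a^2}}{1-a\zeta}\,s(\zeta)^{j-1},\qquad s(\zeta):=\frac{\zeta-a}{1-a\zeta},\qquad j\ge1.$$

A *selection* is the fixed basis in which channel $i$ ranges over $\operatorname{span}\{l_j:j\in\mathcal I_i\}$, for nonempty finite sets $\mathcal I_1,\dots,\mathcal I_m$. A set of the form $\{1,\dots,d\}$ is called *leading*.

In view of Proposition 1, the single-input case needs a separate argument. For Laguerre selections, the stability criterion turns out to be the same.

**Theorem 2.** *For every $m\ge1$ and $a\in(0,1)$, the following statements hold.*

1. *A selection is universally stabilizing if and only if every $\mathcal I_i$ is leading. Every other selection is defeated at rate one by some bank.*
2. *If some $\mathcal I_i$ contains $1$ and is not leading, the selection is explosive.*
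3. *Let every $\mathcal I_i$ equal $\{1,\dots,d\}$. Let $(A,B)$ be stabilizable and $(A,Q)$ detectable, with $R\succ0$, $\Pi\succeq0$, and $b=0$. If $A$ has at most $d$ eigenvalues of modulus at least one, counted with multiplicity, then (1) is Schur for all sufficiently large $T$.*

*Remark 1:* Among the ten selections in [1, Table IV], all six that contain $l_1$ stabilize the oscillator tested there. By Theorem 2, only $\{1,2,3\}$ is universally stabilizing. The other five are explosive, including $\{1,3,4\}$, which has the smallest spectral radius in that table.

### B. Return Difference and Proof of Theorem 2

Let $m=1$. We call a positive measure $w$ on the unit circle *admissible* if it has finite support, is invariant under conjugation, and no nonzero element of $\hat{\mathcal V}$ vanishes on its support. Let $P_w$ be the orthogonal projection in $L^2(w)$ onto the complex span of $\hat{\mathcal V}$. Define

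$$\Delta_w(z):=1+(P_w\phi_z)(0),\qquad \phi_z(\zeta):=\frac z{\zeta-z}.\tag{6}$$

The function $\Delta_w$ is analytic in the open unit disc and real on $(-1,1)$, and $\Delta_w(0)=1$.

**Lemma 5.** *Let $\mu\ge1$. If $w$ is admissible and $\Delta_w$ has a zero with $|z|<1/\mu$, then the limit loop of some regular bank has spectral radius greater than $\mu$.*

*Proof:* By Hurwitz's theorem, such a zero persists when atoms at $\pm1$ are split into nearby conjugate pairs. We may thus assume that $w$ has no real atom. Take the atoms in the upper half plane as the $\zeta_j$, and let $c_j=\sqrt{w(\{\zeta_j\})}$.

The values $\xi_j/c_j$ and their conjugates define a function $\eta$ on the support of $w$. In this coordinate, the complexified limit loop is

$$\eta\mapsto\bar\zeta\,\bigl(\eta-(P_w\eta)(0)\bigr).$$

If $\Delta_w(z)=0$, this map sends $\phi_z$ to $\bar\zeta(\phi_z+1)=\phi_z/z$. ∎

*Proof of Theorem 2:* The span of $\hat l_1,\dots,\hat l_d$ is $\{p/(1-a\zeta)^d:\deg p<d\}$, which is shift invariant. Leading selections are therefore universally stabilizing by Theorem 1. Statement 3) is proved in Appendix C.

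For the remaining claims, it suffices to treat one channel. Indeed, for every other channel $i$, add $\max\mathcal I_i$ oscillators at new frequencies, driven by that channel alone. The resulting bank is regular, and its limit loop decouples. We therefore let $m=1$ and $\mathcal I=\mathcal I_1$. By Lemmas 1 and 5, it remains to find a zero of $\Delta_w$.

*Case 1: $1\notin\mathcal I$.* We find a frequency at which a weakly coupled oscillator is pushed outward.

Take any admissible $w$. Let $\kappa\in\hat{\mathcal V}$ satisfy $\int g\bar\kappa\,dw=g(0)$ for all $g\in\hat{\mathcal V}$. Then $\kappa\ne0$ because $\hat l_j(0)\ne0$, and $\kappa(a)=0$ because $1\notin\mathcal I$. Moreover,

$$\Delta_w(z)=1+\int\frac{z\,\overline{\kappa(\zeta)}}{\zeta-z}\,dw(\zeta).$$

Consider the function

$$\Psi(z):=\kappa(z)\Delta_w(z)-\frac12\int|\kappa(\zeta)|^2\,\frac{\zeta+z}{\zeta-z}\,dw(\zeta).$$

Its poles at the atoms cancel, so $\Psi$ is analytic on the closed disc. Since $\kappa(a)=0$ and the Poisson kernel is positive, $\operatorname{Re}\Psi(a)<0$. By the minimum principle, $\operatorname{Re}\Psi<0$ on some arc of the circle.

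On the circle, away from the atoms, the last integral is purely imaginary. Hence there is a nonreal point $\zeta_0$ of the circle, not an atom, with

$$\operatorname{Re}\bigl[\kappa(\zeta_0)\Delta_w(\zeta_0)\bigr]<0.\tag{7}$$

Let $w_\varepsilon$ be $w$ with additional mass $\varepsilon$ at each of $\zeta_0$ and $\bar\zeta_0$. The corresponding function $\kappa_\varepsilon$ depends smoothly on $\varepsilon$. Near $z=\zeta_0$, we have

$$(\zeta_0-z)\Delta_{w_\varepsilon}(z)=(\zeta_0-z)\bigl(\Delta_w(z)+O(\varepsilon)\bigr)+\varepsilon z\,\overline{\kappa_\varepsilon(\zeta_0)}.$$

The implicit function theorem gives a zero

$$z_\varepsilon=\zeta_0\Bigl(1+\varepsilon\,\frac{\overline{\kappa(\zeta_0)}}{\Delta_w(\zeta_0)}\Bigr)+O(\varepsilon^2).$$

By (7), the fraction has negative real part. Hence $|z_\varepsilon|<1$ for small $\varepsilon>0$, and the selection is defeated at rate one.

*Case 2: $1\in\mathcal I$ and $\mathcal I$ is not leading.* We make a plan with a nonzero first input almost invisible to the bank.

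Let $\mathcal J:=\{j-1:j\in\mathcal I\}$ and $N:=\max\mathcal J$. The gap set $\mathcal G:=\{1,\dots,N-1\}\setminus\mathcal J$ is nonempty. Given $\mu\ge1$, fix $z\in(0,1/\mu)$ with $z\ne a$. Then $\sigma:=s(z)$ satisfies $0<|\sigma|<1$ and $\sigma+a>0$. It suffices to find $w$ with $\Delta_w(z)<0$, since $\Delta_w$ then has a zero in $(0,z)$.

The map $\zeta\mapsto s$ preserves the circle and commutes with conjugation. Also,

$$(1-a\zeta)\,\phi_z(\zeta)=\frac{\sigma+a}{s-\sigma}.$$

After absorbing $|1-a\zeta|^{-2}$ into the weights, (6) becomes

$$\Delta_w(z)=1+(\sigma+a)\,p(-a),\tag{8}$$

where $p$ is the weighted least-squares fit to $1/(s-\sigma)$ by real polynomials with exponents in $\mathcal J$.

Let $p_0:=1+s^N$. Put weight one on each root $\omega$ of $p_0$, and weight $\varepsilon$ on each point of a nonreal pair $s_1,\bar s_1$ on the circle with $p_0(s_1)\ne0$. The monomials $1,\dots,s^{N-1}$ are orthogonal on the roots, so this measure is admissible.

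Write $p=p_1+\alpha p_0$, where $p_1$ has exponents in $\mathcal J\setminus\{N\}$. The normal equation in the direction $p_0$ is

$$\alpha=\operatorname{Re}\frac{(s_1-\sigma)^{-1}-p_1(s_1)}{p_0(s_1)}.$$

Let $p_\star$ be the least-squares fit on the roots alone, with exponents in $\mathcal J\setminus\{N\}$, and let $e(s):=(s-\sigma)^{-1}-p_\star(s)$. Comparing the costs of $p$ and $p_\star$ gives $\sum_\omega|p_1(\omega)-p_\star(\omega)|^2\le2\varepsilon|e(s_1)|^2$. Therefore

$$p(-a)\to p_\star(-a)+p_0(-a)\operatorname{Re}\frac{e(s_1)}{p_0(s_1)}\qquad(\varepsilon\to0).\tag{9}$$

Since $\omega^N=-1$, we have $(\omega-\sigma)^{-1}=-(1+\sigma^N)^{-1}\sum_{j=0}^{N-1}\sigma^{N-1-j}\omega^j$. By orthogonality,

$$e(\omega)=\sum_{j\in\mathcal G}e_j\omega^j,\qquad e_j:=-\frac{\sigma^{N-1-j}}{1+\sigma^N}.$$

Set $e_j:=0$ for $j\notin\mathcal G$. If $e(\omega)$ were real at every root, the identity $\bar\omega^j=-\omega^{N-j}$ would give $e_j=-e_{N-j}$ for all $j\in\mathcal G$. For $j=N/2$, this contradicts $e_j\ne0$. For any other $j\in\mathcal G$, it contradicts $|e_j|\ne|e_{N-j}|$. Hence $\operatorname{Im}e(\omega)\ne0$ at some root $\omega$.

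For $s_1=\omega\exp(\mathrm i\vartheta)$ and $\vartheta\to0$, we obtain

$$\operatorname{Re}\frac{e(s_1)}{p_0(s_1)}=-\frac{\operatorname{Im}e(\omega)}{N\vartheta}+O(1).$$

Since $p_0(-a)>0$, a small $\vartheta$ of suitable sign makes the limit in (9) less than $-1/(\sigma+a)$. A small $\varepsilon$ then gives $\Delta_w(z)<0$ by (8). This proves 2) and completes the proof of 1). ∎

## VI. EXAMPLES

Consider one undamped oscillator with a single input, $\zeta_1=\exp(\mathrm i\omega)$, and $Q=I$. This is the plant of [1, Section VI-C] with sampling step $\omega$.

If $D=2$ and the bank is regular, then $E$ is bijective. The plan in the limit loop cancels the state exactly, so $Eu_{k+1}=ESu_k$. The eigenvalues below follow from this identity by hand. By the proof of Lemma 1, they are the limits of the closed-loop eigenvalues as $T\to\infty$, for every fixed tuning.

### A. A Laguerre Selection with a Gap

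Let $\beta:=1-a^2$ and $\gamma:=\operatorname{Re}s(\zeta_1)$, with $\gamma\ne0$. The Laguerre recursion and the identity $s+s^{-1}=2\gamma$ at $\zeta_1$ give

$$Sl_1=al_1,\qquad Sl_3=al_3+\beta l_2-a\beta l_1,\qquad El_2=\frac{El_1+El_3}{2\gamma}.$$

The selection $\{1,3\}$ therefore has the eigenvalues $a$ and $a+\beta/(2\gamma)$.

For $a=1/2$ and $\cos\omega=17/20$, we have $\gamma=5/32$, and the second eigenvalue is $2.9$. It becomes unbounded as $\cos\omega\to4/5$. The leading selection $\{1,2\}$ has the double eigenvalue $1/2$ for every $\omega\in(0,\pi)$.

### B. Linear Interpolation

Interpolate linearly between two knots on a window of three steps. A basis is $f_1=(1,1,1,0,\dots)$ and $f_2=(1,0,-1,0,\dots)$. For $\gamma:=\cos\omega\ne-1/2$, we have

$$ESf_1=\frac{1+\gamma}{1+2\gamma}\,Ef_1+\frac12\,Ef_2,\qquad ESf_2=-\frac1{1+2\gamma}\,Ef_1.$$

At $\gamma=-2/5$, the eigenvalues are $(3\pm\mathrm i)/2$. The spectral radius becomes unbounded as $\gamma\to-1/2$.

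## VII. CONCLUSIONS

For unconstrained linear-quadratic control, we proved that keeping the shifted plan among the candidates is necessary for universal stabilization, both for nondegenerate fixed bases and for the warm-started schemes of Assumption 2. Any violation permits arbitrarily fast divergence on stable plants of bounded order. For infinite-sample Laguerre-MPPI with a pole in $(0,1)$, the leading functions are the only universally stabilizing selection.

These are worst-case statements, and a basis that is not shift invariant may work well on a particular plant. We make no claim for a fixed finite number of samples. Open problems include the description of all universally stabilizing single-input bases and the damping needed to tolerate a given violation of shift invariance.

## APPENDIX

### A. Proof of Corollary 1

*1)* Assumption 1 holds because $m\ge2$, $d\ge2$, and some first input is nonzero. It remains to describe the shift-invariant spaces (see also [8]).

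If $S\mathcal V_1\subset\mathcal V_1$, let $\pi$ be the characteristic polynomial of $S$ on $\mathcal V_1$. The solutions of the recursion $\pi(S)v=0$ form a $d$-dimensional space that contains $\mathcal V_1$, and hence equals it. Their generating functions are $p/\chi$ with $\deg p<d$ and $\chi(\zeta)=\zeta^d\pi(1/\zeta)$. Since $1/\chi$ has summable coefficients, $\chi$ has no zero in the closed disc. Conversely, each such space is the solution space of a recursion and is shift invariant.

*2)* If the space is shift invariant and its sequences have finite support, then $1/\chi$ is a polynomial. Hence $\chi$ is constant.

*3)* The constant function on the window has the generating function $\sum_{t<L}\zeta^t$. Its degree is $L-1$, and its zeros are the $L$-th roots of unity $\omega\ne1$. At these points, $\sum_{t<L}t\,\omega^t=L/(\omega-1)\ne0$. Since $m\ge2$, Assumption 2 holds.

The scheme is therefore explosive unless (3) holds. In that case $S\mathcal U\subset\mathcal U$. The shifts of the constant function span all sequences on the window, so $\dim\mathcal U=mL$. ∎

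### B. Proof of Proposition 1

Let $\mathcal V_{\mathbb C}$ be the complex span of $\varphi_0,\dots,\varphi_{d-1}$.

*Step 1: A nearly constant multiplier.* We claim the following for small $\varepsilon$. For every $|z|\le1$ and nonzero $v\in\mathcal V_{\mathbb C}$, with $y:=v-zSv$, there is $g\in\mathcal V_{\mathbb C}$ such that $\hat g=\psi\hat y$, where $\psi$ is analytic on the closed unit disc, $\psi(z)=1$, and $|\psi'|\le1/8$ there.

Suppose that the claim fails for $\varepsilon_n\to0$, at points $z_n$ and plans $v_n$ with unit coefficient vectors. Along a subsequence, $z_n$ converges and $\hat v_n$ converges uniformly on $|\zeta|\le2$ to a nonzero polynomial of degree less than $d$. Then $\hat y_n$ converges in the same way to a polynomial $p$ with the same leading term.

Choose $\varrho\in(1,2)$ such that $p$ has no zero on $|\zeta|=\varrho$. Let $k\le d-1$ be the number of its zeros inside this circle. For large $n$, the function $\hat y_n$ has $k$ zeros there, and they converge to those of $p$.

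The successive divided differences at these zeros, counted with multiplicity, define linear maps from the coefficient space $\mathbb C^d$ to $\mathbb C^k$. These maps converge to the corresponding map on polynomials of degree less than $d$. The limit map is surjective and annihilates $p$.

Kernels of surjective maps vary continuously. Hence there are plans $g_n$ in the respective spans such that $\hat g_n\to p$ and $\hat g_n/\hat y_n$ is analytic on $|\zeta|\le\varrho$. This ratio tends to one uniformly on $|\zeta|=\varrho$. By Cauchy's formula, it tends to one and its derivative tends to zero, uniformly on the closed unit disc. Dividing $g_n$ by the value of the ratio at $z_n$ gives a contradiction.

*Step 2: Positivity.* Let $|z|<1$ and $h:=\zeta\hat y/(\zeta-z)$. On the unit circle, $\operatorname{Re}[\zeta/(\zeta-z)]\ge1/2$ and $|\psi(\zeta)-1|\le|\zeta-z|/8$. Therefore

$$\operatorname{Re}\bigl[h\,\overline{\hat g}\bigr]\ge\tfrac38|\hat y|^2,\qquad|\hat g|\le\tfrac54|\hat y|.\tag{10}$$

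*Step 3: Exclusion of eigenvalues.* Let $m=1$, let $A$ be Schur, and define

$$G(\zeta):=\zeta(I-\zeta A)^{-1}B,\qquad W:=G^*QG+R,\qquad x_z:=G(z)v(0).$$

Let $\langle\cdot,\cdot\rangle_W$ be the inner product on the circle with weight $W$. Let $\Gamma_z(g)$ be the Hermitian form associated with $J_\infty$, evaluated at the pair $(x_z,v)$ and $(0,g)$.

For $|z|<1$, the state $x_z$ is produced by the past inputs $u(-k)=z^kv(0)$, $k\ge1$. By (4), these inputs followed by $v$ have the two-sided generating function $h$. Causality and Parseval's identity give $\Gamma_z(g)=\langle h,\hat g\rangle_W$. By (10),

$$\sup_{g\ne0}\frac{|\Gamma_z(g)|}{\|\hat g\|_W}\ge\frac3{10}\,\|\hat y\|_W.$$

Both sides are continuous in $z$, so the inequality extends to $|z|\le1$. Its right-hand side is positive, since no nonzero summable sequence satisfies $v=zSv$ with $|z|\le1$.

Suppose that the closed loop has an eigenvalue $1/z$ with $|z|\le1$. Let $x\ne0$ be the plant state of an eigenvector and $v$ its optimal plan. Then $x=x_z$, so $v\ne0$. Optimality gives $\Gamma_z=0$, a contradiction.

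For $d=1$ and general $m$, the optimal plan is $\varphi_0e$ with $e\in\mathbb C^m\setminus\{0\}$. The same argument applies with variations along $e$ and the scalar weight $e^*We>0$. ∎

### C. Proof of Statement 3) of Theorem 2

*Step 1: Finite cost.* Choose coordinates with $A=\operatorname{diag}(A_s,A_u)$, where $A_s$ is Schur and all eigenvalues of $A_u$ have modulus at least one. Let $B_u$ be the corresponding block of $B$. The pair $(A_u^{-1},B_u)$ is controllable and has order at most $d$.

The plans decay exponentially, so the map $v\mapsto\sum_tA_u^{-1-t}B_uv(t)$ is well defined on $\mathcal V$. Its range is

$$A_u^{-1}(I-aA_u^{-1})^{-d}\sum_{j=0}^{d-1}A_u^{-j}\operatorname{Im}B_u,$$

which is the whole space. Given $x$, choose $v$ whose image is $-x_u$. Then $x_u(t)=-\sum_{s\ge t}A_u^{t-1-s}B_uv(s)$ decays exponentially, and $J_\infty(x,v)<\infty$.

*Step 2: Infinite horizon.* The pairs $(x,v)$ of finite cost form a subspace. On it, $J_\infty$ is a quadratic form that is positive definite where $x=0$. Hence the minimizer $v_\infty(x)$ exists, is unique, and is linear in $x$.

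By shift invariance, the optimal cost decreases along the closed loop by at least the stage cost. The stage costs are thus summable, and detectability gives $x_k\to0$. The infinite-horizon closed loop is therefore Schur.

*Step 3: Long horizons.* Fix $x$, and let $v_T$ minimize $J_T(x,\cdot)$. Along the plan $v_\infty$, detectability gives $x(T)\to0$. Hence

$$\limsup_{T\to\infty}J_T(x,v_T)\le J_\infty(x,v_\infty).$$

The input cost over the first $d$ steps is positive definite on $\mathcal V$. Thus, for $T\ge d$, the minimizers $v_T$ are unique and bounded. If $v$ is a limit point, every partial sum of $J_\infty(x,v)$ is at most $J_\infty(x,v_\infty)$. By uniqueness, $v=v_\infty$.

The finite-horizon gains therefore converge to the infinite-horizon gain, and the closed loop is Schur for all sufficiently large $T$. ∎
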